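\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Polynomial Integrality Gap for Optimal Homologous\\ 2-Chains in the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimal Homologous Chain Problem (OHCP) asks for an integer chain of least weight homologous to a given chain. For $1$-chains in a complex with trivial first homology, its linear programming relaxation is exact, however much relative torsion is present. We show that for $2$-chains, trivial homology does not even make the relaxation a good approximation with unit weights. Let $K_n$ be the standard triangulation of the $3$-skeleton of the $n$-dimensional cube. For all large $n$, the integrality gap for $2$-chains on $K_n$ with unit weights lies between $n^{c}$ and $18n+6$, where $c>0$ is an absolute constant. The same construction gives, for all large $n$, a closed polygonal curve in Euclidean $\R^n$ whose least spanning area is at least $c\log n$ times that of the curve traversed twice. Hence the constants in the known comparisons of integer and real filling area must grow with the dimension: at least polynomially in the cubical grid, and at least logarithmically in Euclidean space.
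\end{abstract}

\section{Introduction}

Short cycles and surfaces of least area turn homological information into geometric objects. On a weighted simplicial complex, finding them is the optimal homologous chain problem, OHCP. Over $\Z$ the problem is NP-complete \cite{DH}. Dey, Hirani and Krishnamoorthy showed that its linear programming (LP) relaxation is exact when the complex has no relative torsion \cite{DHK}. Krishnamoorthy and Smith then showed that relative torsion can be harmless \cite{KS}. A M\"obius strip creates a half-integral vertex of the LP, but a disk lying across the strip may \emph{neutralize} it. For $1$-chains, trivial first homology is enough to neutralize every strip \cite[Thm.~8.1]{KS}. This raises the question of how well the LP does for surfaces when the homology is trivial and the weights are geometric.

The continuous version of this question is old. L.~C.~Young found a curve in $\R^4$ whose double bounds less than twice the area that the curve bounds \cite{LCY}, and Morgan and White treated higher multiples \cite{Mo,Wh}. So the real and integer optima can differ. R.~Young proved that doubling saves at most a factor depending on the dimensions \cite{RY}. Gennaioli, Marinucci, Rindler and Turnbull recently proved the same for arbitrary real fillings \cite{GMRT}. They deduce that on the cubical grid in $\R^n$ the LP has an integrality gap bounded in terms of $n$ and the dimension of the chains. Large gaps are known in specially constructed groups \cite{LM}. For the grid and for Euclidean space, we know of no published lower bound that grows with $n$. The dependence on $n$ decides whether the LP can be trusted on high-dimensional data.

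\paragraph{Our Contributions:}
We show that the integrality gap on the cube is polynomial in the dimension. Let $K_n$ be the standard triangulation of the $3$-skeleton of $[0,1]^n$, with unit weights. Its first and second homology groups vanish, and the LP is exact on it for $1$-chains. For $2$-chains and all large $n$, we prove that the gap is at least $n^c$ for an absolute constant $c>0$ (Theorem~\ref{thm-cube}). An elementary argument bounds the gap by $18n+6$, so only the exponent remains open. The fractional solutions that we exhibit are half-integral, like those in \cite{KS}.

With Euclidean area, the same construction gives a closed polygonal curve $\Gamma$ in $\R^n$, not necessarily simple, such that every integer filling of $\Gamma$ is at least $c\log n$ times larger than some integer filling of $2\Gamma$ (Theorem~\ref{thm-euclid}). We do not prove a matching upper bound in the Euclidean case.

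\subsection{A small example, and the idea of the proof}

Take a closed surface $Y$, orient its cells arbitrarily, and let $A$ be their sum. Every edge lies on two cells, so $T=\frac12\partial A$ is an integer cycle with the fractional filling $\frac12A$. For the six-vertex projective plane, we can arrange that $T$ consists of three edges. It bounds no integer chain in $Y$. But inside the full simplex on six vertices it bounds a single triangle, which is far cheaper than $\frac12A$.

To obtain a gap, the neutralizing disks must be expensive. We ask for a surface with about $N$ cells and two properties. First, every choice of orientations should leave $T$ with at least $cN$ edges. Second, the surrounding cube should offer no shortcuts between points of $Y$ up to a large distance $\rho$. An integer filling must then drag $T$ through distance about $\rho$ before $T$ can become short, which costs about $\rho N$.

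The difficulty is to achieve this in dimension $n=\rho^{O(1)}$. Homology covers place graphs of girth $\rho$ in cubes without shortcuts \cite{AGS,Os}, but they use one coordinate for each edge of the base graph, and hence exponentially many. In Sections~\ref{sec-sparse} and~\ref{sec-cover} we reduce this number to a polynomial for graphs described by small circuits. In Sections~\ref{sec-surface} and~\ref{sec-place} we build a surface whose distances can be read off from maps to such graphs. Section~\ref{sec-gap} bounds the fillings.

Several ideas are borrowed. The link between nonorientability and fillings is from \cite{LCY,RY}. The link between locally testable codes and Cayley graphs in $\ell_1$ is from \cite{short,GVZ}. Splitting strings recursively into rows and columns follows proof composition and product testing \cite{AS,BS}. Twisting by powers of a word goes back to Baumslag \cite{Ba}, and our girth bound for matrix groups is that of Margulis \cite{Ma}.

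\section{Background}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\avg$ for a uniform average. The weight $|x|$ of a real chain $x$ is the sum of the absolute values of its coefficients. For an integer $2$-chain $x$, let $\OPT_\Z(x)$ and $\OPT_\R(x)$ be the minima of $|x+\partial y|$ over integer and real $3$-chains $y$. The second is the value of the OHCP LP. The \emph{integrality gap} is the supremum of $\OPT_\Z(x)/\OPT_\R(x)$ over all $x$ with $\OPT_\R(x)>0$.

The complex $K_n$ has vertex set $\{0,1\}^n$. Its simplices are the increasing sequences of vertices whose first and last terms differ in at most three coordinates. It triangulates the $3$-skeleton of the cube, so $H_1(K_n)=H_2(K_n)=0$. Thus two $2$-chains are homologous, over $\Z$ or over $\R$, exactly when they have the same boundary. The next bound is standard; see \cite{Do} for sharper filling inequalities.

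\begin{lemma}\label{lem-upper}
A closed path of $\ell$ cube edges bounds an integer combination of at most $\ell^2$ squares. The integrality gap of $K_n$ is at most $18n+6$.
\end{lemma}
\begin{proof}
Let $z$ be an integer cycle of cube edges. Setting one coordinate to $0$ sweeps out at most $|z|$ squares and does not increase $|z|$. So $z$ bounds at most $n|z|$ squares. A closed path of length $\ell$ lies in a face of dimension at most $\ell$, which gives the first claim. Each edge of $K_n$ can be moved to at most three cube edges across at most two triangles. Hence $\OPT_\Z(x)\le(6n+2)|\partial x|$, while $\OPT_\R(x)\ge|\partial x|/3$.
\end{proof}

For an integer polygonal cycle $\Gamma$ in Euclidean $\R^n$, let $\FA(\Gamma)$ be the least mass of an integral $2$-current with boundary $\Gamma$. We refer to \cite{Fe} for currents.

A pseudometric $\delta$ on a finite set $V$ is \emph{cubical of dimension $n$} if $\delta(x,y)=\|\iota x-\iota y\|_1/\omega$ for a map $\iota\colon V\to\{0,1\}^n$ and an integer $1\le\omega\le n$. Graph distance is denoted by $d$.

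An \emph{abelian cover of exponent $e$} of a graph is obtained as follows. Label the oriented edges by elements $\zeta(xy)=-\zeta(yx)$ of a finite abelian group killed by $e$, and join $(x,z)$ to $(y,z+\zeta(xy))$. Pullbacks and fiber products of such covers are again of this form. So are their components, if the base is connected.

We use two published theorems. The first is due to Guruswami, Umans and Vadhan, and the second to Bourgain and Gamburd.

\begin{theorem}[{\cite[Thm.~3.3]{GUV}}]\label{thm-guv}
Let $U$ be the set of polynomials of degree less than $k$ over $\F_q$. Fix an irreducible polynomial $E$ of degree $k$, and positive integers $h$ and $m$. For $t\in\F_q$, put
\[
\alpha_t(f)=\big((f^{h^i}\bmod E)(t)\big)_{0\le i<m}\in U':=\F_q^m .
\]
Then $\sum_t|\alpha_t(S)|\ge\big(q-(k-1)(h-1)m\big)|S|$ for every $S\subseteq U$ with $|S|\le h^m$.
\end{theorem}

\begin{theorem}[{\cite[Thm.~1]{BG}}]\label{thm-bg}
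Let $g_1,g_2\in\SL_2(\Z)$ generate a free group of rank two. There is a constant $B$ such that, for all large primes $P$, every complex function $\psi$ of mean zero on $\SL_2(\F_P)$ satisfies $\|\psi\|_2\le B\sum_i\|\psi-\psi(\cdot\,g_i)\|_2$.
\end{theorem}

\section{Decoding Sparse Vectors from Their Images}\label{sec-sparse}

We want to compress vectors with exponentially many coordinates, in such a way that a sparse compressed vector always comes from a sparse original. We do so by repeatedly replacing long strings with their rows and columns.

A \emph{vector on} a finite set $A$ is a function $Q\colon A\to\F_3$. Its \emph{atoms} are the points where it is nonzero, and $|Q|$ is their number. Its \emph{image} under a map $\varphi$ is given by $\varphi_*Q(y)=\sum_{\varphi(x)=y}Q(x)$.

\begin{definition}
A map \emph{isolates} $x\in S$ if no other element of $S$ has the same image. A finite family of maps $\varphi_t$ on $A$ is \emph{$(L,\varepsilon)$-isolating} if, for every $S\subseteq A$ with $|S|\le L$, the average number of elements of $S$ that $\varphi_t$ fails to isolate is at most $\varepsilon|S|$.
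\end{definition}

For such a family,
\begin{equation}\label{eq-iso}
\avg_t|\varphi_{t*}Q|\ge(1-\varepsilon)|Q|\qquad\text{whenever } |Q|\le L .
\end{equation}
In particular, if $\varepsilon<1$, such a $Q$ is zero when all its images are zero.

We use Theorem~\ref{thm-guv} with $h$ a power of $2$ and $q=h^2$. Then $U$ and $U'$ have dimensions $2k$ and $2m$ over $\F_h$, and each $\alpha_t$ is $\F_h$-linear. Any $k$ distinct maps $\alpha_t$ are jointly injective, since they include $k$ values of $f$. All tensor products are over $\F_h$.

\begin{lemma}\label{lem-tensor}
If $\dim V=r$, the family $\alpha_t\otimes\id$ on $U\otimes V$ is $(h^m,2rkm/h)$-isolating.
\end{lemma}
\begin{proof}
Let $S\subseteq U\otimes V=U^r$ with $|S|\le h^m$, and put $\eta=km/h$. Consider the points of $S$ that have given first $i-1$ coordinates. List the values $y_1,y_2,\dots$ of their $i$th coordinate in order of decreasing frequency. Given $t$, discard those points whose value $y_j$ has $\alpha_t(y_j)=\alpha_t(y_{j'})$ for some $j'<j$. By Theorem~\ref{thm-guv}, on average at most $\eta j$ of the first $j$ values are discarded, for every $j$. Summation by parts shows that on average at most an $\eta$ fraction of these points is discarded.

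Doing this for all $i$ and all prefixes discards at most $r\eta|S|$ points on average. The remaining points have distinct images. Finally, the number of points that are not isolated is at most twice the difference between $|S|$ and the size of its image.
\end{proof}

A \emph{row map} is a linear map $\pi$ on $U$ of one of the forms $\alpha_t$, $(\alpha_t,\alpha_{t'})$, or $(\alpha_t,\xi_1,\xi_2,\xi_3)$, where the $\xi_i\colon U\to\F_h$ are coordinate functionals. An element $x\in U\otimes U$ has \emph{rows} $(\pi\otimes\id)x$, \emph{columns} $(\id\otimes\alpha_u)x$, and \emph{cells} $(\pi\otimes\alpha_u)x$. Each cell is a function of its row, and also of its column. The following lemma glues consistent sparse vectors on rows and columns.

\begin{lemma}\label{lem-glue}
Let $m\ge2$ and $\varepsilon\le1/(110k)$. Suppose that $k\le q$, and that $\alpha_t\otimes\id_V$ is $(L,\varepsilon)$-isolating whenever $\dim V\le\max(2k,4m)$. Let $Q_\pi$ and $Q^u$ be vectors on the row and column spaces, each with at most $\ell\le L/4$ atoms. Write $Q_t$ and $Q_{tt'}$ for the vectors on the first two kinds of rows. Assume that $Q_\pi$ and $Q^u$ always have the same image on their cell space, and that the two projections of $Q_{tt'}$ are $Q_t$ and $Q_{t'}$. Then all these vectors are images of one vector $Q$ on $U\otimes U$ with $|Q|\le2\ell$.
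\end{lemma}
\begin{proof}
We find the atoms of $Q$ one at a time. Suppose that all the vectors have at most $L$ atoms and that some $Q_t$ is nonzero. Put $a_1=\avg|Q_t|$, $a_2=\avg|Q_{tt'}|$ and $b=\avg|Q^u|$. Applying \eqref{eq-iso} to the maps onto cells gives
\[
(1-\varepsilon)a_2\le b,\qquad(1-\varepsilon)b\le a_1\le a_2 .
\]
So $a_2-a_1\le2\varepsilon a_2$ and $b\le2a_2$.

A \emph{flag} is a pair $(t,t')$ together with an atom $(y,y')$ of $Q_{tt'}$. Call it \emph{clean} if no other atom of $Q_{tt'}$ has first component $y$ or second component $y'$. A clean flag satisfies $Q_t(y)=Q_{t'}(y')\ne0$. For given $t$ and $t'$, at most $2(|Q_{tt'}|-|Q_t|)+2(|Q_{tt'}|-|Q_{t'}|)$ flags are not clean. So at most an $8\varepsilon$ fraction of all flags is not clean.

Say that $u$ \emph{suits} a flag if two conditions hold:
\begin{enumerate}
\item $\id\otimes\alpha_u$ isolates $(y,y')$ among the atoms of $Q_{tt'}$;
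\item exactly one atom $z$ of $Q^u$ has $(\alpha_t\otimes\id)z=(\id\otimes\alpha_u)y$.
\end{enumerate}
Under the first condition, the cell of $(y,y')$ has a nonzero coefficient, so some atom of $Q^u$ maps to it. Under both conditions, that atom is $z$, and therefore
\begin{equation}\label{eq-cell}
(\alpha_{t'}\otimes\id)z=(\id\otimes\alpha_u)y' .
\end{equation}
The first condition fails for at most an $\varepsilon$ fraction of the pairs (flag, $u$). If only the second fails, the atom of $Q^u$ just found is not isolated by $\alpha_t\otimes\id$. For fixed $t,t',u$, distinct flags give distinct such atoms. So this case accounts for a fraction at most $\varepsilon b/a_2\le2\varepsilon$.

Since $(8+3k)\varepsilon\le0.1$, a random choice yields distinct $u_1,\dots,u_k$ such that at least $90\%$ of the flags are clean and suited by every $u_i$. There are at least $q\sum_t|Q_t|$ flags, and at most one clean flag for given $t,y,t'$. Hence some $t$ and some atom $y$ of $Q_t$ extend to such a flag $(y,y'_{t'})$ for at least $90\%$ of the values $t'$.

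Let $z_i$ be the atom of $Q^{u_i}$ given by the second condition. It does not depend on $t'$. Let $\beta$ be a linear left inverse of $(\alpha_{u_1},\dots,\alpha_{u_k})$, and put $x=(\id\otimes\beta)(z_1,\dots,z_k)$. By \eqref{eq-cell}, we have $(\alpha_{t'}\otimes\id)x=y'_{t'}$ for all those $t'$.

Subtract from every row and column vector the image of the vector with the single atom $x$ and coefficient $Q_t(y)$. Consistency is preserved, each vector gains at most one atom, and $a_1$ drops by at least $0.8$. So after at most $2\ell$ steps every $Q_t$ is zero, and no vector ever has more than $3\ell\le L$ atoms. By \eqref{eq-iso}, all the column vectors are then zero, and hence so are all the row vectors.
\end{proof}

To iterate this step we must keep track of the relations between strings.

\begin{definition}
A map of $\F_2^s$ to itself is \emph{elementary} if it replaces one coordinate by a function of two coordinates. A \emph{system} of \emph{width} $s$ on a finite set $E$ is a finite directed graph with the following data. Each node $v$ carries a map $\psi_v\colon E\to\F_2^s$, called a \emph{view}. Each arrow $v\to v'$ carries an elementary map $\varphi$ with $\psi_{v'}=\varphi\circ\psi_v$. The \emph{size} of the system is its number of nodes and arrows.

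A \emph{section} is a family of vectors $Q_v$ on $\F_2^s$ with $\varphi_*Q_v=Q_{v'}$ along every arrow. It is \emph{$\ell$-sparse} if all $|Q_v|\le\ell$. A vector $X$ on $E$ \emph{induces} the section $(\psi_{v*}X)_v$.
\end{definition}

We use two conventions. A view with fewer bits is padded with zeros. It receives a loop $x_i\leftarrow0$ for each added coordinate, which forces that coordinate to vanish on all atoms of a section. An arrow carrying a composition of elementary maps stands for a path through new nodes. The vectors of a section at those nodes are images of the vector at the start of the path. This allows linear maps, which need $O(s^2)$ factors by Gaussian elimination, and circuits with at most $s$ wires.

\begin{lemma}\label{lem-refine}
There is an absolute constant $C_1\ge 4^5$ with the following property. Let $L=2^\lambda$, and consider a system of width $s=\sigma\lambda$, where $\sigma\ge C_1$ and $s^{30}\le L$. There is a new system on $E$ of width at most $\sigma^{4/5}\lambda$, whose size is larger by a factor at most $(sL^{1/\sqrt\sigma})^{C_1}$, such that:
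\begin{enumerate}
\item Each new view is a function of one old view. For $\ell\le L/4$, every $\ell$-sparse new section is the image of a $2\ell$-sparse old section under these functions.
\item There is an $(L,1/s)$-isolating family of maps $\gamma_u$ on $\F_2^s$ such that every $\gamma_u\circ\psi_v$ is a new view.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose
\[
\log_2h=\Big\lceil10\log_2s+\frac{\lambda}{\sqrt\sigma}\Big\rceil,\qquad
k=\Big\lceil\sqrt{s/\log_2h}\Big\rceil,\qquad
m=\Big\lceil\frac{\lambda}{\log_2h}\Big\rceil+1 .
\]
Then $\log_2h\le\lambda$, $\sqrt\sigma\le k\le2\sigma^{3/4}$, $2\le m\le2k$, and $\lambda\le m\log_2h\le3\lambda$. By Lemma~\ref{lem-tensor}, the isolation hypothesis of Lemma~\ref{lem-glue} holds with $\varepsilon=32k^3/h\le s^{-6}$. An element of $U\otimes U$ has between $s$ and $16s$ bits. Pad the old system to this width, and regard its strings as matrices over $\F_h$.

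Replace each node by the rows, columns and cells of its view. Draw the linear arrows from rows and columns to their cells, and from each row $(\alpha_t,\alpha_{t'})$ to the rows $\alpha_t$ and $\alpha_{t'}$.

An old arrow $v\to v'$ has the form $\varphi(x)=x+\theta(x)e$, where $e$ is fixed and $\theta$ is a Boolean function of three bits. Choose $\xi_1,\xi_2,\xi_3$ so that these bits appear in the row $(\alpha_t,\xi_1,\xi_2,\xi_3)$. For each $t$, draw an arrow from this row of $v$ to the row $\alpha_t$ of $v'$, computing $(\alpha_t\otimes\id)x+\theta(x)(\alpha_t\otimes\id)e$. With a bounded number of work bits, this takes $O(s)$ elementary maps.

The new width is at most $16km\log_2h+O(1)\le100\sigma^{3/4}\lambda\le\sigma^{4/5}\lambda$, if $C_1$ is large. The size grows by a factor $(hs)^{O(1)}$. The column maps give the second claim.

For the first claim, Lemma~\ref{lem-glue} produces a vector $Q_v$ with $|Q_v|\le2\ell$ at each old node. Along an old arrow, $\varphi_*Q_v-Q_{v'}$ has at most $4\ell\le L$ atoms, and its image under every $\alpha_t\otimes\id$ is zero. So it is zero by \eqref{eq-iso}.
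\end{proof}

\section{Covers of Large Girth Graphs in the Cube}\label{sec-cover}

We now apply the decoding to $1$-chains of a graph. The resulting cover lies in a cube of polynomial dimension, with distortion at most $4$ up to the scale of the girth.

\begin{theorem}\label{thm-cover}
Let $s$ be large and $R\le s$. Let $G$ be a simple graph of girth greater than $R$. Suppose its vertices are bit strings of a common length at most $s$, and that a circuit with at most $s$ two-input gates decides whether two strings form an edge. Then each component of $G$ has a connected abelian cover $\widetilde G$ of exponent $3$, with a cubical pseudometric $\delta$ of dimension at most $s^C$, such that
\[
\tfrac14\min\{d(x,y),R\}\le\delta(x,y)\le d(x,y)\qquad\text{for all vertices } x,y \text{ of } \widetilde G .
\]
\end{theorem}
\begin{proof}
Orient the edges lexicographically, and let $E$ be the set of edges, written as pairs of strings. Start with a system whose root view is the inclusion of $E$ in the set of all pairs. Add the head and tail views, with arrows from the root. Add one more node, with two arrows from the root, $x\mapsto(x,1_E(x))$ and $x\mapsto(x,1)$. These two arrows force the root vector of a section to be supported on $E$. So every section is induced by its root vector. The width is $O(s)$ and the size is $s^{O(1)}$.

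Let $L=2^\lambda$ be about $s^{C_2}$, where $C_2$ is a large constant chosen below. Put $\sigma_0=(8C_1)^2$. Apply Lemma~\ref{lem-refine} until the width is below $\sigma_0\lambda$. This takes $D=O(\log\log s)$ steps. If the successive widths to which it is applied are $s_i=\sigma_i\lambda$, then
\[
\sum_{i=1}^D\sigma_i^{-1/2}\le2\sigma_0^{-1/2},\qquad\prod_{i=1}^Ds_i\le\sigma_1^5\lambda^D\le s^6
\]
for large $s$. So the final system has $M\le s^CL^{1/4}$ nodes, with $C$ independent of $C_2$. Choose $C_2$ so that $4^DsM\le L$. Each final view takes at most $L^{\sigma_0}=s^{O(1)}$ values, and every $sM$-sparse final section is induced by a vector on $E$ with at most $L$ atoms.

Let $\mathcal G$ be the family of compositions of maps $\gamma_u$, one from each step. Since $\prod_i(1-1/s_i)\ge\frac12$,
\begin{equation}\label{eq-half}
\avg_{\gamma\in\mathcal G}|\gamma_*Q|\ge\tfrac12|Q|\qquad\text{whenever }|Q|\le L .
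\end{equation}
For a final section $z$, let $z_\gamma$ be its vector at the view obtained by applying $\gamma$ to the root. Put
\[
\|z\|=\tfrac12\avg_v|z_v|+\tfrac12\avg_{\gamma\in\mathcal G}|z_\gamma| .
\]
Write $\zeta(X)$ for the final section induced by an $\F_3$-chain $X$ of $G$. A single edge $e$ has $\|\zeta(e)\|=1$. Let $\widetilde G$ be a component of the cover with labels $\zeta(e)$, lying over the given component of $G$. Define $\delta\big((x,z),(x',z')\big)=\|z'-z\|$, so that $\delta\le d$. Encode the elements of $\F_3$ as $100$, $010$, $001$, and repeat coordinates to clear denominators. This shows that $\delta$ is cubical of dimension $s^{O(1)}$.

Suppose $\|z'-z\|<R/4$. As $\widetilde G$ is connected, $z'-z=\zeta(X)$ for a chain $X$ with $\partial X=x'-x$. This section is $sM$-sparse, so it equals $\zeta(X')$ with $|X'|\le L$. By \eqref{eq-half}, $|X'|\le4\|z'-z\|<R$.

Each $\gamma\in\mathcal G$ applied to the head, or to the tail, is a final view. Hence $\gamma_*(\partial X'-\partial X)=0$ for all $\gamma$. The vector $\partial X'-\partial X$ has at most $2R+2\le L$ atoms, so $\partial X'=x'-x$ by \eqref{eq-half}. The support of $X'$ is a forest, because it is smaller than the girth. Therefore $X'$ is a path from $x$ to $x'$. Its lift joins $(x,z)$ to $(x',z')$ and has length at most $4\|z'-z\|$.
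\end{proof}

\section{A Surface That Is Far from Orientable}\label{sec-surface}

We build the surface from many copies of one Cayley graph, joined by strips along the lines that spell a fixed word $w$. Fix a large integer $\rho$, and put
\[
I=\rho^2,\qquad J=\rho^{18},\qquad R=\rho^{20}.
\]
Let $F$ be the free group on $a,b$, and let $w=a^2b^2$. Represent $a$ and $b$ by
$\left(\begin{smallmatrix}1&10\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\10&1\end{smallmatrix}\right)$.
Then $w$ has trace $402$, and $402^2-4=40^2\cdot101$. By the prime number theorem for arithmetic progressions, there is a prime $P\equiv2\pmod{101}$ between $11^{R+3}$ and $11^{R+4}$. By quadratic reciprocity, $101$ is not a square modulo $P$. So the eigenvalues of $w$ modulo $P$ lie outside $\F_P$.

Let $H=\SL_2(\F_P)\times\Z/5$. Map $F$ to $H$ using the matrices and the exponent sum of $a$. This map is onto, since the two matrices generate the perfect group $\SL_2(\F_P)$. We use the same letters for words and their images. Let $\Sigma$ be the Cayley graph of $H$, with edges from $g$ to $ga$ and $gb$. We write $|\cdot|$ for word length in $F$ or in $H$. Let $\mathcal C$ be the conjugacy class of $w$ in $H$. It consists of the elements with trace $402$ and second coordinate $2$.

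\begin{lemma}\label{lem-group}
Let $f\in F$ with $0<|f|\le R$. Then $f$ is nontrivial in $\SL_2(\F_P)$. If its image in $H$ lies in $\mathcal C$, then $f$ is conjugate to $w$ in $F$.
\end{lemma}
\begin{proof}
The integer matrix of $f$ has entries of size at most $11^R$. So it suffices to prove the claims before reducing modulo $P$. After conjugation, $f$ is a power of $a$ or $b$, which is nontrivial with trace $2$, or $f=a^{m_1}b^{n_1}\cdots a^{m_r}b^{n_r}$ with nonzero exponents.

In the second case, $f$ is a product of $2r$ matrices $\left(\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\right)$ with $|x|\ge10$. Each preserves the cone $|y_2|\le|y_1|$ and multiplies $|y_1|$ there by at least $9$. So if $r\ge2$, the trace has size at least $9^4-1>402$. If $r=1$, the trace is $2+100m_1n_1\ne2$. It equals $402$ only if $m_1n_1=4$, and then $m_1\equiv2\pmod5$ forces $m_1=n_1=2$.
\end{proof}

In particular, $\Sigma$ has girth greater than $R$. The copies of $\Sigma$ will be indexed by the vertices of a second graph.

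Let $G_0$ be the bipartite graph on $\{0,1\}\times H^I$ that has, for each $x\in H^I$ and $u\in\mathcal C$, an edge of \emph{color} $u$ from $(0,x)$ to $\big(1,(x_ju^j)_{1\le j\le I}\big)$. For an edge $e$ of $G_0$, put $\kappa_j(e)=j$ when $0\le j\le I$. For $I<j\le I+J$, let $\kappa_j$ be a function from the edges of $G_0$ to $\{0,1,2,3\}$, to be chosen in Section~\ref{sec-place}.

Let $G$ be the graph on $\{0,1\}\times H^{I+J}$ with an edge of color $u$ from $(0,x)$ to $\big(1,(x_ju^{\kappa_j(e)})_j\big)$. Here $e$ is the edge of $G_0$ of color $u$ at $(0,x_1,\dots,x_I)$. Then $G$ covers $G_0$, and in both graphs each vertex meets exactly one edge of each color.

\begin{lemma}\label{lem-girth}
The graphs $G_0$ and $G$ have girth greater than $\rho^2/2$.
\end{lemma}
\begin{proof}
A cycle of length $r$ in $G_0$ has colors $u_1,\dots,u_r$ with $u_i\ne u_{i+1}$, and $u_1^ju_2^{-j}u_3^j\cdots u_r^{-j}=1$ for $0\le j\le I$. Over $\F_{P^2}$, write the matrix of $u_i$ as $\mu E_i+\mu^{-1}E_i'$, where $\mu$ is a fixed eigenvalue of $w$ and $E_i,E_i'$ are complementary projections of rank one. The product is a Laurent polynomial in $\mu^j$ with degrees between $-r$ and $r$. Its top coefficient is $E_1E_2'E_3\cdots E_r'$.

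This coefficient vanishes only if the product of two consecutive factors does. In that case $u_i$ and $u_{i+1}$ have the same eigenline for one eigenvalue. Applying the Frobenius map shows the same for the other eigenvalue, so $u_i=u_{i+1}$, which is excluded. The values $\mu^j$ for $0\le j\le I$ are distinct by Lemma~\ref{lem-group}. Hence $I+1\le2r$.
\end{proof}

\begin{definition}
The complex $Y$ has vertex set $V(G)\times H$. The group $F$ acts on the second coordinate on the right. The involution $\tau$ sends $(x,g)$ to $(x',g)$, where $x'$ is the neighbor of $x$ along the color $gwg^{-1}$. It commutes with $w$. Each vertex $y$ is joined to $ya$, $yb$ and $y\tau$. For each edge $\{y,y\tau\}$ there is one $10$-gon, attached along the closed path that reads $w\tau w^{-1}\tau$ from $y$.
\end{definition}

Every vertex has degree $5$, and every edge lies on exactly two cells. The copies $\{x\}\times\Sigma$ are called \emph{pieces}. Collapsing them maps the $1$-skeleton of $Y$ to $G$.

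For $0\le j\le I+J$, the \emph{fold} $\phi_j$ maps the vertex $(x,g)$ to $x_jg\in\Sigma$, where $x_0=1$. It maps $a$-edges and $b$-edges to edges. It maps a $\tau$-edge over $e$, leaving side $0$, to the path $w^{\kappa_j(e)}$. The folds and the map to $G$ all send cell boundaries to null-homotopic loops. So covers of $\Sigma$ and $G$ pull back to covers of the complex $Y$.

\begin{lemma}\label{lem-loops}
In $Y$ and in its covers, every closed edge path of length at most $\rho^2/2$ is null-homotopic.
\end{lemma}
\begin{proof}
It suffices to treat $Y$. If the path uses a $\tau$-edge, its image in $G$ backtracks, by Lemma~\ref{lem-girth}. So it contains a subpath $\tau f\tau$, where $f\in F$ commutes with $w$ in $H$. By Lemma~\ref{lem-group}, $f$ commutes with $w$ in $F$, so $f$ is a power of $w$. Using the cells, we replace $\tau f\tau$ by that power, which shortens the path. Eventually the path lies in a piece, where it is shorter than the girth.
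\end{proof}

The next lemma is the reason for working over $\F_3$: covers of small odd exponent cannot bring a surface much closer to being orientable.

\begin{lemma}\label{lem-orient}
Let $\widetilde Y$ be a cover of a component of $Y$ that is abelian of exponent $3$, with $N$ vertices. Let $A$ be the sum of its cells with any orientations, and let $T=\frac12\partial A$. Then every cycle homologous to $T$ modulo $2$ has at least $cN$ edges.
\end{lemma}
\begin{proof}
Say that a graph has \emph{gap} $\eta$ if $\sum_{xy}|\psi(x)+\psi(y)|^2\ge\eta\|\psi\|_2^2$ for all complex functions $\psi$, where the sum is over edges. On $\SL_2(\F_P)$ we have $\|\psi-\psi(\cdot\,a^2)\|_2\le2\|\psi+\psi(\cdot\,a)\|_2$, and likewise for $b$. The constant part of $\psi$ has norm at most $\frac12\|\psi+\psi(\cdot\,a)\|_2$. By Theorem~\ref{thm-bg} for $a^2$ and $b^2$, the Cayley graph of $\SL_2(\F_P)$ with generators $a,b$ has gap $c$.

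If a graph has gap $\eta$, an abelian cover of odd exponent $e$ has gap $\eta/e^2$. Indeed, decomposing into characters of the deck group turns the form on the cover into forms $\sum_{xy}|\psi(x)+\chi_{xy}\psi(y)|^2$ on the base, with $\chi_{xy}^e=1$. The map $z\mapsto|z|(z/|z|)^e$ is odd and $e$-Lipschitz, preserves modulus, and is unchanged when $z$ is multiplied by $\chi_{xy}$. Composing $\psi$ with it proves the claim. Taking $e=5$ and then $e=3$, we see that the preimage of each piece in $\widetilde Y$ has gap $c$.

The path $w$ starting at $ya^{-2}$ is a side of exactly one cell. Let $\psi(y)=\pm1$ be its sign in $\partial A$. The edge from $y$ to $ya$ has coefficient $\psi(ya)+\psi(ya^2)$ in $\partial A$. The edge from $y$ to $yb$ has coefficient $\psi(yb^{-1})+\psi(y)$. By the gap, at least $cN$ of these coefficients equal $\pm2$, so $T$ has at least $cN$ odd coefficients. This holds for all orientations. Adding the boundary of a cell to $T$ modulo $2$ has the same effect as reversing that cell, so the lemma follows.
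\end{proof}

\section{Placing the Surface in the Cube}\label{sec-place}

We show that the map to $G$ and the folds together detect distances in $Y$, if the functions $\kappa_j$ are chosen at random. Throughout, a \emph{random twist} is a vector $k=(k_1,\dots,k_r)$ with independent entries, each uniform on $\{0,1,2,3\}$ or uniform on $\{0,-1,-2,-3\}$. We begin in the free group, where random twists prevent cancellation.

\begin{lemma}\label{lem-tree}
Let $f_0,\dots,f_r\in F$. Suppose that $f_i$ is shortest in the coset $f_i\langle w\rangle$ for $i<r$, and that $f_i\notin\langle w\rangle$ for $0<i<r$. For a random twist,
\[
\mathbb E\,|f_0w^{k_1}f_1\cdots w^{k_r}f_r|\ge\tfrac12\sum_i|f_i|-C(r+1).
\]
\end{lemma}
\begin{proof}
The word traces a path in the Cayley tree of $F$, from a vertex $x$ to a vertex $y$. Each step $e$ divides the tree into a part ahead of it and a part behind it. Counting net crossings of each edge gives
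\[
d(x,y)=\sum_e\big(1[y\text{ is ahead of }e]-1[x\text{ is ahead of }e]\big).
\]
Every term is at least $-1$. All but $O(r+1)$ steps lie in some segment $f_j$, at distance at least $16$ from both its ends. So it suffices to show that such a step has expected contribution at least $\frac12$.

Translate the path so that the segment $f_j$ is fixed. Let $\Lambda_i$ be the line spelling $\cdots www\cdots$ along which the factor $w^{k_i}$ runs. By minimality, the segment $f_{i-1}$ shares at most two edges with $\Lambda_i$. Two consecutive edges of such a line determine the line and its phase. Since $f_{i-1}\notin\langle w\rangle$, the lines $\Lambda_{i-1}$ and $\Lambda_i$ share at most one edge.

We first show that $y$ is behind $e$ with probability at most $\frac14$. For $j=r$ it never is. For $j<r$, the line $\Lambda_{j+1}$ lies ahead of $e$, so everything behind $e$ projects to a single point of this line. Changing $k_{j+1}$ translates $y$ along the line. So, given the other entries, at most one of the four values puts $y$ behind $e$.

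Next we show that $x$ is ahead of $e$ with probability at most $\frac14$. For $j=0$ it never is. If $e$ is not on $\Lambda_j$, then $\Lambda_j$ lies behind $e$, and we vary $k_j$ as above. Suppose $e$ is on $\Lambda_j$. The start of the segment $f_{j-1}$ projects to $\Lambda_j$ within distance $2+12$ of the start of $f_j$, so it is behind $e$. This settles the case $j=1$. For $j\ge2$, all of $\Lambda_{j-1}$ projects within distance $15$ of the start of $f_j$. So $\Lambda_{j-1}$ lies behind $e$, and we vary $k_{j-1}$.
\end{proof}

Now let $y=(x,g)$ and $y'=(x',g')$ be vertices of $Y$. Suppose $x$ and $x'$ are joined by a non-backtracking path in $G$, with colors $u_1,\dots,u_r$, over edges $e_1,\dots,e_r$ of $G_0$. Put
\[
\Phi(k)=g^{-1}u_1^{k_1}\cdots u_r^{k_r}g' .
\]
The definition of the folds gives
\begin{equation}\label{eq-fold}
\phi_j(y)^{-1}\phi_j(y')=\Phi(k^j),\qquad k^j_i=\pm\kappa_j(e_i),
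\end{equation}
with the plus sign when $e_i$ is crossed from side $0$. For the random twist with these signs, let $\Delta=\mathbb E\min\{|\Phi(k)|,\rho^5\}$.

\begin{lemma}\label{lem-lift}
If $r<\rho$ and $\Delta\le2\rho$, then $y$ and $y'$ are joined by a path of length at most $C(\Delta+r+1)$ that lies over the given path in $G$.
\end{lemma}
\begin{proof}
We have $|\Phi(k)|\ge4\rho^2$ with probability at most $1/(2\rho)$. Split the four values of each $k_i$ into two pairs of consecutive integers, and let $k^{(i)}$ be $k$ with $k_i$ replaced by its partner. By a union bound, there is a $k$ for which $\Phi(k)$ and all $\Phi(k^{(i)})$ have length less than $4\rho^2$.

Fix this $k$. Put $p_i=g^{-1}u_1^{k_1}\cdots u_{i-1}^{k_{i-1}}g$ and $v_i=p_i(g^{-1}u_ig)p_i^{-1}$. Then $\Phi(k^{(i)})\Phi(k)^{-1}=v_i^{\pm1}$, so $|v_i|\le8\rho^2$. Since $p_1=1$ and $p_{i+1}=v_i^{k_i}p_i$, we get $|p_i|\le24\rho^3$. Hence the elements $g^{-1}u_ig$ and $g^{-1}g'=p_{r+1}^{-1}\Phi(k)$ have length $O(\rho^3)$.

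By Lemma~\ref{lem-group}, a shortest word for $g^{-1}u_ig$ equals $c_iwc_i^{-1}$ for some $c_i\in F$. Let $c_0=1$, let $c_{r+1}$ be a shortest word for $g^{-1}g'$, and put $f_i=c_i^{-1}c_{i+1}$. Multiplying $c_1,\dots,c_r$ in turn on the right by powers of $w$, we make $f_i$ shortest in $f_i\langle w\rangle$ for $i<r$. As $u_i\ne u_{i+1}$, we have $f_i\notin\langle w\rangle$ for $0<i<r$.

For every twist $k$, the element $\Phi(k)$ is the image of
\[
f_0w^{k_1}f_1\cdots w^{k_r}f_r=(c_1wc_1^{-1})^{k_1}\cdots(c_rwc_r^{-1})^{k_r}c_{r+1}.
\]
This element of $F$ has length $O(\rho^4)\le\rho^5$. By the girth of $\Sigma$, it has the same length in $H$. Lemma~\ref{lem-tree} now gives $\sum_i|f_i|\le2\Delta+C(r+1)$. The path that reads $f_0\tau f_1\tau\cdots\tau f_r$ from $y$ crosses the colors $u_1,\dots,u_r$ and ends at $y'$.
\end{proof}

We can now combine the surface with the covers of Section~\ref{sec-cover}. The folds with $j\le I$ limit the number of possible shortcuts at a vertex. The random folds then rule out all of them, at almost every vertex.

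\begin{theorem}\label{thm-surface}
For every large $\rho$ and suitable functions $\kappa_j$, some component of $Y$ has an abelian cover $\widetilde Y$ of exponent $3$, with a cubical pseudometric $\delta$ of dimension at most $\rho^C$, such that:
\begin{enumerate}
\item Adjacent vertices have $\delta\le20$.
\item All but an $e^{-\rho^8}$ fraction of the vertices $y$ are \emph{good}, meaning that $d(y,y')\le C(\delta(y,y')+1)$ for every $y'$ with $\delta(y,y')<\rho/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard the binary names of the edges of $G_0$ as elements of a finite field of characteristic $2$. Independently for each $j>I$, choose a random polynomial of degree less than $\rho$ over this field. Let $\kappa_j(e)$ be given by two fixed bits of its value at $e$. The values of $\kappa_j$ on any $\rho$ distinct edges are then independent and uniform.

Let $Y_0=V(G_0)\times H$. A point of $Y_0$ is determined by its side and its folds $\phi_0,\dots,\phi_I$. Call $y'\in Y_0$ a \emph{candidate} for $y\in Y_0$ if their images in $G_0$ are at distance less than $\rho$, and $d(\phi_jy,\phi_jy')\le\rho^5$ for $0\le j\le I$. Each $y$ has at most $2\cdot5^{\rho^5(I+1)}\le e^{\rho^8}$ candidates. By Lemma~\ref{lem-girth}, a candidate determines a unique short path in $G_0$, and hence $\Phi$, $\Delta$ and the vectors $k^j$. For $j>I$ these vectors are independent random twists. By Hoeffding's inequality,
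\begin{equation}\label{eq-sample}
\avg_{j>I}\min\{|\Phi(k^j)|,\rho^5\}\ge\Delta-1
\end{equation}
fails with probability at most $\exp(-2J/\rho^{10})=e^{-2\rho^8}$.

Call $y\in Y_0$, and any vertex lying over it, \emph{typical} if \eqref{eq-sample} holds for all its candidates. Fix functions $\kappa_j$ for which all but an $e^{-\rho^8}$ fraction of $Y_0$ is typical. The same is then true of $Y$, and hence of some component of $Y$. We keep only this component, which lies over one component of $G$.

Adjacency in $G$ and in $\Sigma$ is decided by circuits of size $\rho^{O(1)}$. For $G$, one recovers the color as $x_1^{-1}x_1'$, checks that it lies in $\mathcal C$, evaluates the polynomials, and checks the other coordinates. Theorem~\ref{thm-cover} gives a cover $\widetilde G$ with a pseudometric $\delta_G$ valid up to distance $\rho$, and a cover $\widetilde\Sigma$ with a pseudometric $\delta_\Sigma$ valid up to distance $R$.

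Let $\widetilde Y$ be the fiber product of the pullback of $\widetilde G$ and the pullbacks of $\widetilde\Sigma$ under all the folds. Thus a vertex of $\widetilde Y$ is a vertex of $Y$ together with lifts $z\in\widetilde G$ and $z_j\in\widetilde\Sigma$ of its images. Put
\[
\delta(y,y')=\delta_G(z,z')+\frac1{I^2}\sum_{j=0}^I\delta_\Sigma(z_j,z_j')+\frac1J\sum_{j>I}\delta_\Sigma(z_j,z_j').
\]
Repeating coordinates shows that $\delta$ is cubical of dimension $\rho^{O(1)}$. On an edge, the three terms are at most $1$, $3$ and $12$. This proves the first claim.

We show that typical vertices are good. Let $y$ be typical, and let $\delta=\delta(y,y')<\rho/4$. By Theorem~\ref{thm-cover}, we have $r=d(z,z')\le4\delta<\rho$. Likewise,
\[
d(z_j,z_j')<\rho^5\ \ (j\le I),\qquad d(z_j,z_j')<\rho^{19}\ \ (j>I),\qquad\avg_{j>I}d(z_j,z_j')\le4\delta .
\]
So the image of $y'$ in $Y_0$ is a candidate for that of $y$. By \eqref{eq-fold} and \eqref{eq-sample}, $\Delta\le4\delta+1\le2\rho$. Lemma~\ref{lem-lift} joins the images of $y$ and $y'$ in $Y$ by a path of length at most $C(\delta+1)$, lying over the projection of the geodesic from $z$ to $z'$.

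Lift this path to $\widetilde Y$, starting at $y$. Its $\widetilde G$-coordinate ends at $z'$. Its $j$th fold has length $O(\rho^3)$. Together with the projected geodesic from $z_j$ to $z_j'$, this fold forms a closed path in $\Sigma$ shorter than the girth. So the two paths are homotopic, and the $j$th coordinate ends at $z_j'$. Hence the lift ends at $y'$.
\end{proof}

\section{The Integrality Gap}\label{sec-gap}

Let $\widetilde Y$ be as in Theorem~\ref{thm-surface}, with vertex set $V$ of size $N$. Let $A$ and $T=\frac12\partial A$ be as in Lemma~\ref{lem-orient}. We first show that $T$ cannot become short while it stays near the surface. Let $\mathrm{Rips}(r)$ be the simplicial complex formed by the subsets of $V$ of $\delta$-diameter at most $r$.

\begin{lemma}\label{lem-rips}
Let $20\le r<\rho/4$. Every cycle $T'$ that is homologous to $T$ modulo $2$ in $\mathrm{Rips}(r)$ has at least $cN/r$ edges.
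\end{lemma}
\begin{proof}
We work modulo $2$. Send each edge of $\mathrm{Rips}(r)$ that has a good endpoint to a shortest path in $\widetilde Y$ with the same ends. This path has length at most $Cr$. Send all other edges to zero, and extend to a linear map $\Psi$. Let $B$ be the set of edges of $\widetilde Y$ within distance $Cr$ of a vertex that is not good. Then $|B|\le5^{C\rho}e^{-\rho^8}N=o(N)$ as $\rho\to\infty$.

If a triangle has at least two good vertices, $\Psi$ sends its boundary to a closed path of length $O(\rho)$. This path is a boundary by Lemma~\ref{lem-loops}. For any other triangle, $\Psi$ sends the boundary to a chain supported on $B$. The chain $\Psi(T)+T$ is also supported on $B$. So $\Psi(T')$ agrees outside $B$ with a cycle homologous to $T$ in $\widetilde Y$. By Lemma~\ref{lem-orient}, $\Psi(T')$ has at least $cN$ edges.
\end{proof}

Write $\delta(y,y')=\|\iota y-\iota y'\|_1/\omega$, with $\iota\colon V\to\{0,1\}^n$. For $\theta\in\{1,2\}$, give $\R^n$ the norm $\omega^{-1/\theta}\|\cdot\|_\theta$. The distance from $\iota y$ to $\iota y'$ is then $\delta(y,y')^{1/\theta}$. Extend $\iota$ to edges, by shortest paths of cube edges if $\theta=1$ and by segments if $\theta=2$. Let $\Gamma=\iota(T)$. Let $u$ be the distance to $\iota(V)$ in this norm.

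\begin{lemma}\label{lem-slice}
Let $t>20$ with $(9t)^\theta<\rho/4$. Suppose that $\Gamma$ is homologous in the open set $\{u<3t\}$ to a finite sum of closed curves, each of length at least $t$. Then their total length is at least $cNt^{1-\theta}$.
\end{lemma}
\begin{proof}
Put $r=(9t)^\theta$. Send each point of $\{u<3t\}$ to a vertex of $V$ whose image is nearest to it. Any set of diameter at most $3t$ goes into a simplex of $\mathrm{Rips}(r)$. So a fine subdivision of the given homology maps to a homology in $\mathrm{Rips}(r)$.

The image of $\Gamma$ is homologous to $T$, because the image of each path $\iota(yy')$ lies in a simplex together with $y$ and $y'$. Cut a curve of length $\ell\ge t$ into at most $2\ell/t$ arcs of length at most $t$. The image of each arc lies in a simplex, so it can be replaced by at most one edge. If the total length is $\ell_0$, Lemma~\ref{lem-rips} gives $2\ell_0/t\ge cN/r$.
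\end{proof}

We now prove the main result. In both proofs below, given a large $n$, we take $\rho=\lfloor n^{1/C}\rfloor$ with $C$ from Theorem~\ref{thm-surface}, and pad $\iota$ with zeros.

\begin{theorem}\label{thm-cube}
There is an absolute constant $c>0$ such that, for all large $n$, the integrality gap of the OHCP LP for $2$-chains on $K_n$ with unit weights lies between $n^c$ and $18n+6$. The lower bound is witnessed by a half-integral $2$-chain.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem-upper}. Take $\theta=1$. The boundary of each cell of $\widetilde Y$ maps to a closed path of at most $200\omega$ cube edges. By Lemma~\ref{lem-upper}, $2\Gamma=\partial A'$ for an integer chain $A'$ of weight at most $CN\omega^2$. Let $x$ be any integer $2$-chain of $K_n$ with $\partial x=\Gamma$. Then $\frac12A'$ is homologous to $x$ over $\R$, so $\OPT_\R(x)\le CN\omega^2$.

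Let $Z$ be an integer chain with $\partial Z=\Gamma$. The function $u$ is piecewise linear, and $u\le20$ on $\Gamma$. For almost every $t>20$, the part of $Z$ in $\{u\le t\}$ has boundary $\Gamma-S_t$, where $S_t$ is a polygonal cycle in $\{u=t\}$. Decompose $S_t$ into closed curves without cancellation. Those shorter than $t$ bound cones in $\{u\le2t\}$. So Lemma~\ref{lem-slice} shows that $S_t$ has length at least $cN$ for almost every $t\in(20,\rho/36)$.

Each triangle of $Z$ lies in a unit $3$-cube, where the $\ell_1$ and $\ell_2$ norms differ by a factor at most $\sqrt3$. Since $u$ is $1$-Lipschitz for the norm $\|\cdot\|_1/\omega$, the coarea inequality gives
\[
c\rho N\le\int\mathrm{length}(S_t)\,dt\le C|Z|/\omega^2 .
\]
Hence $\OPT_\Z(x)\ge c\rho N\omega^2$, and the gap is at least $c\rho$.
\end{proof}

In Euclidean space a curve can shorten by cutting corners. But each dyadic range of distances from the surface still costs area proportional to $N$.

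\begin{theorem}\label{thm-euclid}
There is an absolute constant $c>0$ such that, for all large $n$, some closed polygonal curve $\Gamma$ in Euclidean $\R^n$, not necessarily simple, satisfies
\[
\FA(\Gamma)\ge c\,(\log n)\,\FA(2\Gamma)>0 .
\]
\end{theorem}
\begin{proof}
Take $\theta=2$. Rescaling the norm does not affect the claim. The boundary of each cell maps to a $10$-gon with sides at most $\sqrt{20}$. Coning these gives $\FA(2\Gamma)\le CN$.

Let $Z$ be an integral current with $\partial Z=\Gamma$. For almost every $t>20$, the restriction of $Z$ to $\{u\le t\}$ has boundary $\Gamma-S_t$, where $S_t$ is an integral cycle in $\{u=t\}$. Moreover $\int\mathrm{mass}(S_t)\,dt\le\mathrm{mass}(Z)$ \cite[4.2.1, 4.3]{Fe}. The cycle $S_t$ is a countable sum of closed Lipschitz curves whose lengths add up to its mass \cite[4.2.25]{Fe}. Those shorter than $t$ bound cones in $\{u\le2t\}$ of finite total mass, and only finitely many curves remain. Integral currents compute the singular homology of an open set \cite[4.4.1]{Fe}. So Lemma~\ref{lem-slice} applies, and
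\[
\mathrm{mass}(Z)\ge\int_{20}^{\sqrt\rho/18}\frac{cN}{t}\,dt\ge cN\log\rho\ge cN\log n .
\]
In particular $\Gamma\ne0$, so $\FA(2\Gamma)>0$. Finally, $\Gamma$ is a sum of closed polygons. Joining them by segments traversed once in each direction gives one closed curve that defines the same current.
\end{proof}

\subsection{Consequences for filling inequalities}

R.~Young's inequality for curves states that $\FA(\Gamma)\le C_n\FA(2\Gamma)$ in $\R^n$ \cite[Cor.~1.3]{RY}. By Theorem~\ref{thm-euclid}, the best constant satisfies $C_n\ge c\log n$ for large $n$. Half of a filling of $2\Gamma$ is a real filling of $\Gamma$. So the same bound holds for the constant comparing integer and real fillings of curves in \cite[Thm.~1.1]{GMRT}.

In the proof of Theorem~\ref{thm-cube}, both $\Gamma$ and $A'$ are cubical chains. The lower bound uses only that each triangle of $Z$ lies in a unit coordinate $3$-cube. It therefore applies to fillings anywhere in the grid $\Z^n$. So for $1$-cycles and large $n$, the constant in the grid inequality \cite[Thm.~1.4, Cor.~1.8]{GMRT} is at least $n^c$.

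\section{Discussion}

For $1$-chains, trivial homology neutralizes all relative torsion at no cost. For $2$-chains in the cube, integer fillings always exist, but they can cost a polynomial factor more than a half-integral one. As $K_n$ has $2^n$ vertices, its gap lies between two positive powers of the logarithm of its size.

We have not computed the exponent in Theorem~\ref{thm-cube}, and the value given by our proof is very small. Is the gap on $K_n$ linear in $n$? For the full grid and for Euclidean space, we prove only lower bounds. It would be interesting to know whether $\log n$ is the true order for curves in $\R^n$, and whether the Euclidean gap becomes polynomial for cycles of higher dimension. Finally, our results concern this particular relaxation. They leave open whether adding inequalities derived from M\"obius strips gives a much better approximation on the cube.

\end{document}
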